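# Entropy Fluctuations at the Measurement-Induced Transition in State Estimation of Chaotic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution of the observer's Shannon entropy at the measurement-induced phase transition (MIPT) of a chaotic map under Bayesian monitoring. Earlier work obtained its average, at leading order, on a uniform Cayley tree. We allow any Hölder Gibbs measure on a full shift, which covers smooth expanding circle maps. The system is observed at finite or infinite resolution by independent detectors whose log-likelihood ratio has a bounded fourth moment. In the critical window, and for nondegenerate variance, we prove that the rescaled entropy converges in finite-dimensional distributions to an explicit function of the time since a reflected Brownian motion last vanished. On the critical tree, the limit is the modulus of the Azéma martingale. In the critical steady state at large finite resolution, the limiting entropy density has mean $1/2$ and upper edge $2/\pi$. For trees with independent symbols, we also find the average entropy up to a bounded error, uniformly in time and in the distance from the transition. This reveals a universal logarithmic correction to the known scaling function.

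---

*Introduction —* Measurements compete with the spreading of information, and in quantum circuits this competition drives a phase transition [1]. Classical inference has an analogous threshold. A path hidden in a noisy tree becomes detectable when the information gathered per step exceeds the branching entropy [2–4]. The posterior distribution of that path is the Gibbs measure of a directed polymer (DP) [5].

Gerbino, Giachetti, Le Doussal and De Luca [6] used the uniform tree as a model of monitored chaos and studied the Shannon entropy $S_t$ of the posterior. They found the growth rate $\max(-v,0)$, where $v$ measures the distance from the threshold. A scaling analysis of a traveling-wave equation then gave, for small $v$ and large $t$,

$$
\langle S_t\rangle\simeq\frac{\sigma^2}{v}\,\mathcal S\Big(v\sqrt{\tfrac{t}{2\sigma^2}}\Big),\qquad
\mathcal S(\eta)=\big(\tfrac12+\eta^2\big)\operatorname{erf}\eta-\eta^2+\frac{\eta\,e^{-\eta^2}}{\sqrt\pi}.\tag{1}
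$$

At $v=0$ this reads $\sigma\sqrt{2t/\pi}$. Later work has treated diffusing particles in one [7], two and three [8] dimensions.

Equation (1) concerns an average over measurement records, while an observer holds only one record. In this Letter we find the joint limit law of $S_t$ at several times, with Eq. (1) as its first moment. We do so for nonuniform chaos and for a finite number of detectors, where trajectories can merge. For the model of Ref. [6], we also prove Eq. (1) together with its next term, leaving only a bounded error.

We use the spine decomposition of branching processes [9]. For the ordinary DP on a tree, the critical partition function is of order $t^{-1/2}$ [10], and energies along a sampled path follow a Brownian meander [11], exponentially tilted in the critical window [12]. Those results describe typical disorder, whereas Bayes' rule selects rare disorder. The reflected walk that appears below is a noisy counterpart of the "information debt" of erasure codes [13].

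*The model —* Let $x_1,x_2,\dots$ be letters in $\{1,\dots,K\}$, with $K\ge2$. Their law $\nu$ is the stationary Gibbs measure of a Hölder potential on the full shift. We write $\nu(w)$ for the probability of a word $w$, and $h$ for the entropy per letter. At resolution $N\in\mathbb N\cup\{\infty\}$, the *cell* $X_t$ occupied at time $t$ consists of the last $\min(t,N)$ letters of $x_1\cdots x_t$.

For example, take a smooth expanding circle map of degree $K$ with its absolutely continuous invariant measure. Then $h$ is the Lyapunov exponent. The first $N$ letters of the itinerary divide the circle into $K^N$ cells, and each iteration discards one letter and exposes another. The observer knows the initial cell but not the remaining letters $x_1x_2\cdots$. The case $N=\infty$ is a tree, and if $\nu$ is also uniform we recover the discrete-time model of Ref. [6].

At each time, every cell returns an independent outcome. Its law is $P_1$ if the cell is occupied and $P_0$ otherwise, with $P_1\ll P_0$. Let $p^{(t)}_j$ be the posterior probability that $X_t=j$, and let $S_t=-\sum_jp_j^{(t)}\ln p_j^{(t)}$. Put $\rho=dP_1/dP_0$ and $\xi=\ln\rho(a)$ with $a\sim P_1$. The two relevant parameters are

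$$
v=D_{\rm KL}(P_1\|P_0)-h,\qquad
\sigma^2=\operatorname{Var}\xi+\lim_{t\to\infty}\frac{\operatorname{Var}\ln\nu(x_1\cdots x_t)}{t}.\tag{2}
$$

The last term, absent on the uniform tree, measures the fluctuations of the finite-time Lyapunov exponent. Throughout, $\nu$ is fixed and we assume

$$
\langle\xi^4\rangle\le C_0,\qquad \sigma^2\ge1/C_0.\tag{3}
$$

Unless stated otherwise, constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on $\nu$ and $C_0$.

*Mapping to a reflected walk —* A word $w$ of length $t$ defines a trajectory of cells. Its weight $z_w$ is $\nu(w)$ times the product of $\rho(a)$ over the outcomes along that trajectory. Let $Z_t(j)$ be the total weight of the words ending in cell $j$, and $Z_t=\sum_jZ_t(j)$. Bayes' rule gives $p^{(t)}_j=Z_t(j)/Z_t$. For a function of the letters and outcomes up to time $t$,

$$
\langle F(x_1\cdots x_t,\mathbf a)\rangle=\Big\langle\sum_wz_wF(w,\mathbf a)\Big\rangle_0,\tag{4}
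$$

where all outcomes are independent with law $P_0$ under $\langle\cdot\rangle_0$. Define

$$
I_t=-\ln p^{(t)}_{X_t},\qquad \Lambda_t=\ln z_{x_1\cdots x_t}.
$$

The entropy $S_t$ is the conditional mean of the surprisal $I_t$ given the record. The process $\Lambda_t$ has drift $v$ and diffusive variance $\sigma^2$. We show in the End Matter (EM) that $I_t$ follows $-\Lambda_t$, reflected at two walls. The wall at $0$ comes from normalization. The wall at $hN$ comes from false trajectories that merge into the true one.

*Entropy growth rate —* Away from $v=0$ the drift selects one wall.

**Theorem 1.** *Fix $P_0,P_1$ satisfying (3). If $v>0$, then $\sup_{t,N}\langle S_t\rangle<\infty$. If $v<0$, then*

$$
\frac{S_t}{\min(|v|t,\,hN)}\longrightarrow1\quad\text{in }L^1\tag{5}
$$

*as $t,N\to\infty$ in any manner, with $N=\infty$ allowed.*

The entropy is therefore self-averaging in the chaotic phase. This property is lost at the transition.

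*Critical regime —* Let $P_0$, $P_1$ and $N$ depend on a time scale $n\to\infty$ in such a way that

$$
\frac{v\sqrt n}{\sigma}\to\kappa\in\mathbb R,\qquad \frac{hN}{\sigma\sqrt n}\to b\in(0,\infty].\tag{6}
$$

Let $R_s$ be a Brownian motion with drift $-\kappa$ and unit variance, reflected at $0$ and, if $b<\infty$, at $b$. Its *age* $A_s$ is the time elapsed since its last zero.

Let $k_u(y',y)$ be the heat kernel of $\frac12\partial_y^2$ on $[0,b]$, with boundary conditions $\phi(0)=0$ and, if $b<\infty$, $\phi'(b)+\kappa\phi(b)=0$. For $u>0$ define a probability law and its mean by

$$
\pi_u(dy)\propto e^{-\kappa y}\,\partial_{y'}k_u(0,y)\,dy,\qquad m(u)=\int y\,\pi_u(dy).\tag{7}
$$

For $b=\infty$ this is $\pi_u(dy)\propto y\,e^{-\kappa y-y^2/2u}dy$. We describe the whole posterior by its spectrum

$$
\Pi_t=\sum_jp_j^{(t)}\,\delta_{-\ln p_j^{(t)}/(\sigma\sqrt n)},
$$

a random probability measure with mean $S_t/(\sigma\sqrt n)$.

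**Theorem 2.** *Assume (3) and (6), and put $\tau_s=t_0+\lfloor ns\rfloor$. Consider either of two cases:*

*(a) $t_0=0$, and $R_0=0$;*

*(b) $b<\infty$, $t_0/n\to\infty$, and $(R_s)_{s\in\mathbb R}$ is stationary.*

*Then, jointly in law for any finite set of times $s>0$,*

$$
\Big(\frac{S_{\tau_s}}{\sigma\sqrt n},\ \Pi_{\tau_s}\Big)\Longrightarrow\big(m(A_s),\ \pi_{A_s}\big),\tag{8}
$$

*with the weak topology on measures. Moreover, $\langle S_{\tau_s}\rangle/(\sigma\sqrt n)\to\langle R_s\rangle$.*

The limiting entropy thus follows a deterministic curve, collapses at a random time, and starts again. The reason is that, on the scale $\sqrt n$, the record reveals when $R$ last vanished and nothing more about its present value.

For $b=\infty$ one has $\langle R_1\rangle=\mathcal S(\kappa/\sqrt2)/\kappa$. Hence Eq. (1) holds in the critical window for every $\nu$ in our class, with $\sigma$ from Eq. (2). It remains valid for $t\ll N^2$, although trajectories start to merge at $t\approx N$.

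On the critical tree, $m(A_s)=\sqrt{\pi A_s/2}$ is the modulus of the Azéma martingale [14]. Lévy's arcsine law for $A_1$ gives

$$
\frac{S_t}{\sigma\sqrt t}\Longrightarrow\sqrt{\frac\pi2}\,\sin\vartheta,\qquad \vartheta\text{ uniform on }(0,\pi/2).\tag{9}
$$

This law has the same mean as the half-Gaussian $R_1$, but its support is bounded.

In the steady state, $R$ has density proportional to $e^{-2\kappa y}$ on $[0,b]$. Therefore

$$
\frac{\langle S_t\rangle}{hN}\to\frac1\alpha-\frac1{e^\alpha-1},\qquad \alpha=\lim\frac{2vhN}{\sigma^2},\tag{10}
$$

with value $1/2$ at $\alpha=0$. At that point we can choose $n$ so that $b=1$. With $\omega_j=(j+\frac12)\pi$, the sine expansion of $k_u$ yields

$$
\frac{S_t}{hN}\Longrightarrow
\frac{\sum_{j\ge0}(-1)^j\omega_j^{-1}e^{-\omega_j^2A/2}}{\sum_{j\ge0}e^{-\omega_j^2A/2}},\qquad
\mathbb P(A>u)=\sum_{j\ge0}\frac{2e^{-\omega_j^2u/2}}{\omega_j^2}.\tag{11}
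$$

The ratio is a weighted mean of the numbers $(-1)^j/\omega_j$. It is smaller than $2/\pi$ and approaches that value as $A\to\infty$.

*Logarithmic correction —* For independent letters on the tree, a single formula covers both phases and the critical window.

**Theorem 3.** *Let $N=\infty$, let $\nu$ be a product measure, and assume (3). For all $t\ge1$,*

$$
\Big|\langle S_t\rangle-\frac{\sigma^2}{v}\,\mathcal S\Big(v\sqrt{\tfrac t{2\sigma^2}}\Big)-\ln\big(t^{-1/2}+|v|\big)\Big|\le C.\tag{12}
$$

In particular, at $v=0$,

$$
\langle S_t\rangle=\sigma\sqrt{2t/\pi}-\tfrac12\ln t+O(1).
$$

For $v>0$ the long-time value is $\sigma^2/(2v)+\ln v+O(1)$. The additive error in Eq. (1) thus diverges at the transition, with a coefficient that does not depend on the detectors.

*Conclusions —* For the systems considered here, the critical spectrum of the posterior is fixed by one random number, the time since the last collapse of the entropy. The average (1), the sine law (9) and the steady-state laws (10) and (11) all follow from this. Our proof of the logarithmic correction uses independent letters and infinite resolution, and we leave its extension open. It would also be interesting to study intermittent maps, for which $\Lambda_t$ need not be diffusive.

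# End Matter

## A. Weight of the true trajectory

Extend $x$ to a stationary two-sided sequence. We build the record from an independent *background* $a^0_{t,j}\sim P_0$ and *signal* $a^1_t\sim P_1$, by substituting $a^1_t$ for $a^0_{t,X_t}$. We use two filtrations:

- $\mathcal G_t$ contains the whole background, and the letters and signal up to time $t$.
- $\mathcal H_t$ contains all the letters and the whole signal, and the background up to time $t$.

Put $\psi_k=\ln\nu(x_k|x_{k-1},x_{k-2},\dots)$. We need the following standard consequences of the Ruelle–Perron–Frobenius theorem [15]. The measure $\nu$ is ergodic. There is $\theta<1$ such that, for every letter $i$ and all words $w,w'$ ending in the same $j\ge0$ letters,

$$
\nu(i|w)\ge c,\qquad\Big|\ln\frac{\nu(i|w)}{\nu(i|w')}\Big|\le C\theta^j,\qquad
\big|\langle\psi_{k+j}\,|\,x_{\le k}\rangle+h\big|\le C\theta^j.\tag{A1}
$$

Summing the second bound shows that the probability of any continuation depends on the preceding word only through a bounded factor. By the first bound, any prescribed $N$ letters have conditional probability at most $(1-c)^N$.

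Following Gordin's method [16], set $\chi_k=\sum_{j\ge1}\langle\psi_{k+j}+h|x_{\le k}\rangle$ and $d_k=\psi_k+h+\chi_k-\chi_{k-1}$. The $d_k$ are bounded, stationary, ergodic martingale differences. With $\xi_k=\ln\rho(a_k^1)$,

$$
\ln\nu(x_1\cdots x_t)=-ht+\sum_{k=1}^td_k+O(1),\qquad
\Lambda_t=vt+\sum_{k=1}^t\big(d_k+\xi_k-\langle\xi\rangle\big)+O(1).\tag{A2}
$$

The last sum is a $\mathcal G$-martingale. Its conditional variances average to $\sigma^2$ by the ergodic theorem, and (3) gives the Lindeberg condition. Under (6), the martingale invariance principle [16] therefore gives

$$
(\Lambda_{\tau_s}-\Lambda_{t_0})/(\sigma\sqrt n)\Longrightarrow W_s,\tag{A3}
$$

where $W$ is a Brownian motion with drift $\kappa$. For the increments after $\tau_r$, these hypotheses survive conditioning on any events of $\mathcal G_{\tau_r}$ with probability bounded below. *The increments of $W$ after time $r$ are thus independent of any joint limit of $\mathcal G_{\tau_r}$-measurable variables.*

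We also use Kingman's bound [17]. A walk with i.i.d. steps of mean $-\gamma<0$ and variance $s^2$ has mean supremum at most $s^2/2\gamma$. For $v\ne0$, put

$$
\Gamma_t=\max_{0\le j\le t}\big(|\Lambda_t-\Lambda_{t-j}-vj|-|v|j/2\big).\tag{A4}
$$

Kingman's bound for the $\xi_k$ and Azuma's inequality for the $d_k$ give $\sup_t\langle\Gamma_t\rangle<\infty$ at fixed $v$. If $\nu$ is a product measure, Kingman's bound alone gives $\langle\Gamma_t\rangle\le2\sigma^2/|v|$.

## B. The two walls

Fix a window $t_1\le t\le t_1+T$. Below, "w.h.p." means with probability tending to one as $T\to\infty$, simultaneously for all times in the window. A word *touches* at time $k$ if its cell at that time is $X_k$. By convention, every word touches at $t_1$. Accordingly, define

$$
L_{t_1}=\ln Z_{t_1},\qquad L_t=\ln Z_t(X_t)\ \ (t>t_1),\qquad M_t=\max_{t_1\le k\le t}L_k,\qquad D_t=M_t-L_t.
$$

*Lower wall.* Write $Z_t=\sum_kZ_{t,k}$, where $Z_{t,k}$ is the weight of the words whose last touch is at $k$. After $k$ these words collect only background factors, which are independent and have mean one. Hence

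$$
\langle Z_{t,k}|\mathcal H_k\rangle\le e^{L_k},\tag{B1}
$$

and $\langle Z_te^{-M_t}\rangle\le T+1$. In the other direction, $e^{M_t}\le\sum_{k=t_1}^tZ_k$, while $\langle Z_k/Z_t\rangle\le\langle Z_k\rangle_0=1$ by Eq. (4). Since $I_t-D_t=\ln Z_t-M_t$ for $t>t_1$,

$$
\langle e^{|I_t-D_t|}\rangle\le2(T+1),\qquad |I_t-D_t|\le3\ln T\quad\text{w.h.p.}\tag{B2}
$$

When $t_1=0$, keep only the words that touch at $k$ and then copy the true letters. By (A1), this gives

$$
L_t-L_k\ge\Lambda_t-\Lambda_k-C,\qquad D_t\le\max_{k\le t}(\Lambda_k-\Lambda_t)+C.\tag{B3}
$$

*Upper wall.* Let $t_2=0$ if $t_1=0$, and $t_2=t_1+N$ otherwise. For $t\ge N$, let $Y_t$ be the weight of the $K-1$ cells that differ from $X_t$ only in the oldest letter. For $t<N$ put $Y_t=0$. Write $\zeta_{t+1}=\Lambda_{t+1}-\Lambda_t$ and $\beta_t=\ln(1+Y_te^{-L_t})$. All predecessors of $X_{t+1}$ share their last $N-1$ letters, so for $t\ge t_2$ Eq. (A1) gives

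$$
L_{t+1}-L_t=\zeta_{t+1}+\beta_t+O(\theta^N),\qquad
D_{t+1}=\big(D_t-\beta_t-\zeta_{t+1}+O(\theta^N)\big)_+.\tag{B4}
$$

A word counted in $Y_t$ has a wrong letter at position $t-N+1$. Its last touch is therefore at some $k\le t-N$, and its final cell is made entirely of letters after $k$. By (A1), the words with a given $k$ contribute at most $Ce^{L_k}\nu(X_t)$ in mean given $\mathcal H_k$. Thus $\langle Y_te^{-M_t}/\nu(X_t)\rangle\le C(T+1)$. We also have $\langle\nu(X_t)e^{I_t}\rangle\le\sum_j\nu(j)=1$. Markov's inequality yields, w.h.p. for $t\ge t_2$,

$$
Y_t\le T^3\nu(X_t)e^{M_t},\qquad I_t\le-\ln\nu(X_t)+3\ln T.\tag{B5}
$$

**Lemma.** *Let $N,T\to\infty$, with $N$ finite and $T/N^2$ bounded. Define*

$$
Q_{t_2}=\min(hN,D_{t_2}),\qquad Q_{t+1}=\min\big(hN,(Q_t-\zeta_{t+1})_+\big).
$$

*Then w.h.p. $|D_t-Q_t|\le7N^{3/5}$ for $t\ge t_2$.*

*Proof.* Put $\delta=2N^{3/5}$. By (A2) and Azuma's inequality, w.h.p. $|\ln\nu(X_t)+h\min(t,N)|\le\delta/2$. By (3), w.h.p. $|\zeta_t|\le\delta$. Together with (B2) and (B5), the first of these bounds gives $D_t\le hN+\delta$ and $Y_te^{-M_t}\le e^{\delta-hN}$. It follows that

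$$
\beta_t\le e^{-\delta}\ \text{ if }D_t\le hN-2\delta,\qquad
D_t-\beta_t\ge hN-2\delta-1\ \text{ otherwise.}\tag{B6}
$$

We now compare the two recursions. If $Q_{t+1}=hN$, then $D_{t+1}-Q_{t+1}\le\delta$. Otherwise $(D-Q)_+$ increases by at most $C\theta^N$, because $\beta_t\ge0$.

If $D_t>hN-2\delta$, then $Q_{t+1}-D_{t+1}\le3\delta+2$. Otherwise $(Q-D)_+$ increases by at most $e^{-\delta}+C\theta^N$.

By induction, $|D_t-Q_t|\le3\delta+2+T(e^{-\delta}+C\theta^N)$. ∎

## C. Proof of Theorem 1

Let $v>0$ and take $t_1=0$. By (B3),

$$
e^{I_t}\le C\sum_k(Z_{t,k}e^{-L_k})\,e^{\Lambda_k-\Lambda_t}.
$$

Average the logarithm over the background, using Jensen's inequality and (B1). This gives

$$
\langle S_t\rangle=\langle I_t\rangle\le C+\langle\Gamma_t\rangle+\ln\sum_{j\ge0}e^{-vj/2},
$$

which is bounded in $t$ and $N$.

Let $v<0$ and put $H=\min(|v|t,hN)$. Conditioning reduces entropy, so $\langle I_t\rangle\le hN+C$. Equations (A2), (B2) and (B3), with Doob's inequality, give $\langle I_t\rangle\le|v|t+O(\sqrt t)$. Hence $\langle I_t\rangle\le(1+o(1))H$.

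For the lower bound, suppose first that $t\le N$. Then $L_t=\Lambda_t$, so $D_t\ge-\Lambda_t$. If $t>N$, apply the Lemma on the window from $t_1=(t-N^2)_+$ to $t$. Considering the last visit of $Q$ to $hN$, if there is one, we find

$$
Q_t\ge\min(\Lambda_{t_2}-\Lambda_t,\ hN-\Gamma_t).
$$

In both cases (A2) and (B2) show that $(1-I_t/H)_+\to0$ in probability. Since $I_t\ge0$, the bound on the mean implies $I_t/H\to1$ in $L^1$. Conditioning on the record gives Eq. (5). ∎

## D. Critical scaling: proof of Theorem 2

We use windows of length proportional to $n$. In case (a) they start at $t_1=0$. In case (b) they start at $t_1=\tau_{-s_0}$, with $s_0$ large.

*Step 1: the surprisal.* Write $dR=-dW+d\ell-d\ell'$, where $\ell$ and $\ell'$ are the reflection terms at $0$ and $b$, with $\ell_0=0$. We claim that, jointly with (A3) and locally uniformly in $s$,

$$
\big(I_{\tau_s},\ \ln Z_{\tau_s}-\ln Z_{t_0}\big)/(\sigma\sqrt n)\Longrightarrow(R_s,\ell_s).\tag{D1}
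$$

Suppose $b=\infty$. By (B3), $\max_tD_t/\sqrt n$ is tight. Since $N/\sqrt n\to\infty$ and $\nu(X_t)\le(1-c)^N$ for $t\ge N$, Eq. (B5) gives $\sum_t\beta_t\to0$ in probability. Then $L-\Lambda\to0$ uniformly in probability by (B4), and (D1) follows from (B2).

Suppose $b<\infty$. The sequence $Q$ is the two-sided reflection of $-\Lambda$, and the reflection map is continuous in the uniform norm [18]. The Lemma and (B2) give the first component of (D1) in case (a). In case (b), the initial value is forgotten. Indeed, by monotonicity, the reflected paths from all starting points in $[0,b]$ are at $0$ when $W$ first exceeds its running minimum by $b$. From then on they equal the stationary path, and we let $s_0\to\infty$.

For the second component, realize the convergence almost surely. Cut a compact time interval into finitely many closed pieces, on each of which either $R>0$ or $R<b$. On a piece of the first kind, $M$ is eventually constant, and $\ell$ is constant. On a piece of the second kind, (B4) and (B6) show that $M=D+L$ has the same increments as $D+\Lambda$, up to $o(1)$. After rescaling, these converge to the increments of $R+W$, which are those of $\ell$. Equation (B2) completes the proof of (D1).

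*Step 2: erasing the recent signal.* Fix $s>0$ and a bounded Lipschitz function $f$, and set $F^{(n)}=\int f\,d\Pi_{\tau_s}$. Take a rational $r<s$, positive in case (a). In case (b), choose $s_0$ so that $-s_0<r$. Write $k_0=\tau_r$ and $t=\tau_s$.

Modify the record by using only the background after time $k_0$, and mark the resulting quantities with a tilde. We set $\tilde F_r^{(n)}=0$ if $\tilde Z_t=0$. The variable $\tilde F_r^{(n)}$ is $\mathcal G_{k_0}$-measurable.

Only words that touch during $(k_0,t]$ change weight. Call their total weights $V$ and $\tilde V$, and put $L^*=\max_{k_0\le k\le t}L_k$. By (B1), $\langle Ve^{-L^*}\rangle\le T$.

To bound $\tilde V$, classify the words by their last touch $k\le k_0$. The class $k=k_0$ has mean at most $e^{L_{k_0}}$ given $\mathcal H_{k_0}$. If $k<k_0$, the next touch comes at least $N$ steps after $k$. This holds because the letter at $k+1$ is wrong or, when $k=t_1>0$, because $k_0\ge t_1+N$. The next touch thus prescribes $N$ letters after $k$, and the class has mean at most $T(1-c)^Ne^{L_k}$ given $\mathcal H_k$. By Markov's inequality, w.h.p.

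$$
V+\tilde V\le T^3\big(e^{L^*}+(1-c)^Ne^{M_t}\big).\tag{D2}
$$

Fix $\varepsilon>0$ and consider the event that $I_k\ge\varepsilon\sqrt n$ for all $k_0\le k\le t$. On it, (B2) gives w.h.p. $L^*\le M_t-\varepsilon\sqrt n+3\ln T$ and $Z_t\ge T^{-3}e^{M_t}$. Since $N/\sqrt n$ is bounded below, on this event

$$
\|p^{(t)}-\tilde p^{(t)}\|_1\le2(V+\tilde V)/Z_t\to0
$$

in probability. The function $p\mapsto pf(-\ln p/(\sigma\sqrt n))$ is Lipschitz on $[0,1]$, uniformly in $n$. Hence $F^{(n)}-\tilde F^{(n)}_r\to0$ on the same event.

*Step 3: identifying the limit.* Take a subsequence along which $F^{(n)}$ and all the $\tilde F^{(n)}_r$ converge in law jointly with (A3) and (D1). The limits have three properties.

1. $F=\tilde F_r$ almost surely on $\{R>0\text{ on }[r,s]\}$, by Step 2.
2. The increments of $W$ after $r$ are independent of $(\tilde F_r,R_{\le r})$, by Section A.
3. $\langle f(R_s)\,|\,F,\ell_{\le s}\rangle=F$. Indeed, $F^{(n)}$ is the conditional mean of $f(I_t/(\sigma\sqrt n))$ given the record, which determines $F^{(n)}$ and all $Z_k$ with $k\le t$. This identity passes to the limit against bounded continuous test functions.

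The zero set of $R$ is almost surely the support of $d\ell$, so $A_s$ is a function of $\ell_{\le s}$. Put $\Phi(u)=\int f\,d\pi_u$ and $U=F-\Phi(A_s)$. Property 3 gives

$$
\langle UF\rangle=\langle Uf(R_s)\rangle.\tag{D3}
$$

Let $\Psi(y',u)$ be the mean of $f(R_u)$ for the process started at $y'>0$ and conditioned to avoid $0$ up to time $u$. The killed transition density is $e^{\kappa(y'-y)-\kappa^2u/2}k_u(y',y)$.

As $y'\downarrow0$, the ratio $k_u(y',y)/y'$ tends to $\partial_{y'}k_u(0,y)$ in $L^1(e^{-\kappa y}dy)$, locally uniformly in $u>0$. This follows from the image formula if $b=\infty$, and from the Sturm–Liouville expansion if $b<\infty$. The limit is nonnegative. It is also nonzero: it is explicit for $b=\infty$, and for $b<\infty$ the ground state has nonzero slope at $0$. Hence $\Psi(y',u')\to\Phi(u)$ as $(y',u')\to(0,u)$.

Let $g=s-A_s$ be the last zero before $s$; almost surely $g<s$. For a point $r<s$ of the grid $q^{-1}\mathbb Z$, let $E_r=\{r-1/q\le g<r\}$. This event is the intersection of $\{R>0\text{ on }[r,s]\}$ with an event determined by $R_{\le r}$. By property 1, $U$ agrees on $E_r$ with a function of $(\tilde F_r,R_{\le r})$. Property 2 then gives

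$$
\langle Uf(R_s)\mathbf 1_{E_r}\rangle=\langle U\,\Psi(R_r,s-r)\mathbf 1_{E_r}\rangle.
$$

Sum over $r$ and let the integer $q$ tend to infinity. The selected grid point tends to $g$, where $R$ vanishes. Dominated convergence gives $\langle Uf(R_s)\rangle=\langle U\Phi(A_s)\rangle$. Comparing with (D3), we obtain $\langle U^2\rangle=0$, that is, $F=\Phi(A_s)$.

Every subsequential limit is the same function of $R$. The convergence is therefore joint over finitely many $s$ and $f$, which proves the statement about $\Pi$.

Finally, $\langle I_{\tau_s}^2\rangle/n$ is bounded. For $b<\infty$ this follows from $\langle e^{I_t}\rangle\le K^N$. For $b=\infty$ it follows from (B2), (B3) and Doob's inequality. We may thus take $f(y)=\min(y,y_0)$ and let $y_0\to\infty$. This proves Eq. (8) and the convergence of the means. ∎

## E. The logarithmic term in Theorem 3

Now $N=\infty$ and $t_1=0$, and $L=\Lambda$ is a walk with i.i.d. steps. Put $\epsilon_t=(t+1)^{-1/2}+|v|$. We have $\langle S_t\rangle=\langle D_t\rangle+\langle\ln Z_t-M_t\rangle$. The first term is evaluated in Section F. Here we prove

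$$
\langle\ln Z_t-M_t\rangle=\ln\epsilon_t+O(1).\tag{E1}
$$

*Lower bound.* For $y\ge0$, Eq. (4) and Doob's inequality give

$$
\Big\langle\frac{\mathbf 1\{M_t\ge y\}}{Z_t}\Big\rangle\le\Big\langle\mathbf 1\{\max_{k\le t}Z_k\ge e^y\}\Big\rangle_0\le e^{-y}.
$$

The subtree rooted at $X_k$ is a copy of the model, and its partition function is at most $e^{-L_k}Z_t$. Hence, for each fixed $k\le t$,

$$
\Big\langle\frac{e^{L_k+y}}{Z_t}\,\mathbf 1\{\max_{k\le j\le t}L_j\ge L_k+y\}\Big\rangle\le1.
$$

Let $g$ be the first time at which $L$ equals $M_t$. Take any random time $\mu\le g$, set $Y=\lfloor M_t-L_\mu\rfloor$, and let $\mathsf p(k,y)$ be the law of $(\mu,Y)$. Summing the last inequality with the weights $\mathsf p(k,y)$ gives $\langle\mathsf p(\mu,Y)e^{M_t-1}/Z_t\rangle\le1$. By Jensen's inequality,

$$
\langle M_t-\ln Z_t\rangle\le1+\mathsf H(\mu)+\mathsf H(Y),\tag{E2}
$$

where $\mathsf H$ is the Shannon entropy. A nonnegative integer variable with mean $\bar y$ has entropy at most $1+\ln(1+\bar y)$.

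If $v\le t^{-1/2}$, choose $\mu=0$. Then $\langle Y\rangle\le C/\epsilon_t$, by Doob's inequality when $|v|\le t^{-1/2}$ and by Kingman's bound otherwise.

If $v>t^{-1/2}$, put $d=\lceil v^{-2}\rceil$, $J=\lceil(t-g)/d\rceil$ and $\mu=(t-Jd)_+$. Taking $j=t-g$ in (A4) gives $D_t+v(t-g)/2\le\Gamma_t$. Thus $\langle J\rangle\le C$, and so $\mathsf H(\mu)\le C$. Taking also $j=t-\mu$ gives $Y\le5\Gamma_t+3vd/2$, whose mean is at most $C/\epsilon_t$.

In both cases the right side of (E2) is at most $C-\ln\epsilon_t$, as required.

*Random-walk estimates.* For the upper bound put $\Delta_k=M_t-L_k$. By (B1), $\langle\ln Z_t-M_t\rangle\le\langle\ln\sum_ke^{-\Delta_k}\rangle$. If $|v|$ exceeds a fixed $v_0>0$, this is $O(1)$ by Kingman's bound, using $M_t\ge0$ for $v<0$ and $M_t\ge L_t$ for $v>0$.

We may therefore assume $|v|\le v_0\le1$. For $v_0$ small, (3) and the Paley–Zygmund inequality give $\mathbb P(\pm\zeta_1\ge c)\ge c$. Define

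$$
q^\pm_j(y)=\mathbb P\big(\max_{i\le j}\pm L_i\le y\big),\qquad
e_j^+=\mathbb P(L_1,\dots,L_j\le0),\qquad e_j^-=\mathbb P(L_1,\dots,L_j>0).
$$

Splitting at the first maximum of $L$, or at the last maximum of $-L$, gives the convolution identities $q^\pm(y)=r^\pm(y)*e^\pm$. Here $r^+_i(y)$ is the probability that $L$ has a strict record of height at most $y$ at time $i$. Likewise $r^-_i(y)$ refers to weak records of $-L$.

After each record, the next step raises it by at least $c$ with probability at least $c$. Thus $\sum_ir_i^\pm(y)\le C(1+y)$. Splitting at the first maximum and reversing time also gives $e^+*e^-\equiv1$. Consequently,

$$
\sum_{k=0}^tq^-_k(y)\,q^+_{t-k}(y)\le C(1+y)^2.\tag{E3}
$$

The Sparre Andersen identity [19] reads $\sum_je_j^+z^j=\exp\sum_{j\ge1}z^j\,\mathbb P(L_j\le0)/j$. It holds for $e^-$ with $\mathbb P(L_j>0)$ instead. By the Berry–Esseen theorem, both probabilities equal $\frac12+O(j^{-1/2}+|v|\sqrt j)$.

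For $z=e^{-1/k}$ with $1\le k\le v^{-2}$, it follows that $\sum_jq_j^\pm(y)z^j\le C(1+y)\sqrt k$. Since $q^\pm_j$ decreases in $j$, we conclude that for every $k\ge0$,

$$
q_k^\pm(y)\le C(1+y)\epsilon_k.\tag{E4}
$$

Finally, $\mathbb P(\Delta_k\le y)=q_k^-(y)q^+_{t-k}(y)$. Integrating (E3) and (E4) against $e^{-y/4}$ gives

$$
\sum_k\langle e^{-\Delta_k/4}\rangle\le C,\qquad\langle e^{-\Delta_k/4}\rangle\le C\epsilon_k\epsilon_{t-k}.\tag{E5}
$$

*Upper bound.* Let $G\ge0$ be the least integer such that $\ln z_w\le M_t+G$ for all words of length at most $t$. Given $\mathcal H_0$, each sequence $(Z_{j,k})_{j>k}$ is a nonnegative martingale with mean at most $e^{L_k}$. Doob's inequality gives $\mathbb P(G>i|\mathcal H_0)\le e^{-i}\sum_ke^{-\Delta_k}$. By (E5), $\langle G\rangle\le C$.

Let $Z^{[i]}$ be the weight of the words of length $t$ whose prefixes all satisfy $\ln z\le M_t+i$. Apply Eq. (4) to the words that leave the true trajectory at time $k$, and then use (E4):

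$$
\langle Z^{[i]}|\mathcal H_0\rangle\le\sum_ke^{L_k}q^+_{t-k}(\Delta_k+i)\le C(1+i)\,e^{M_t}\,\Xi,\qquad
\Xi=\sum_ke^{-\Delta_k/2}\epsilon_{t-k}.
$$

Since $Z_t=Z^{[G]}\le e^G\sum_{i\ge0}e^{-i}Z^{[i]}$, two applications of Jensen's inequality yield

$$
\langle\ln Z_t-M_t\rangle\le C+2\ln\langle\Xi^{1/2}\rangle\le C+2\ln\sum_k\langle e^{-\Delta_k/4}\rangle\,\epsilon_{t-k}^{1/2}.
$$

Put $j_0=\frac12\min(t,v^{-2})$. The terms with $t-k\ge j_0$ have $\epsilon_{t-k}\le C\epsilon_t$. By the first bound in (E5), they sum to at most $C\epsilon_t^{1/2}$. The other terms have $k>t/2$. By the second bound, they sum to at most

$$
C\epsilon_t\sum_{0\le j<j_0}(j+1)^{-3/4}\le C\epsilon_t^{1/2}.
$$

This proves (E1).

## F. The scaling term in Theorem 3

Write $y^-=\max(-y,0)$. Since $D_t$ has the law of $\max_{k\le t}(-L_k)$, Kac's formula [19] gives

$$
\langle D_t\rangle=\sum_{k=1}^t\frac{\langle L_k^-\rangle}{k}.
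$$

Let $B_s$ be Gaussian with mean $vs$ and variance $\sigma^2s$. Let $\varphi$ and $\varphi_0$ be the characteristic functions of $\zeta_1$ and $B_1$. From $|y|=\frac2\pi\int_0^\infty(1-\cos qy)\,q^{-2}dq$, we have

$$
\langle L_k^-\rangle-\langle B_k^-\rangle=\frac1\pi\int_0^\infty\operatorname{Re}(\varphi_0^k-\varphi^k)\,\frac{dq}{q^2}.\tag{F1}
$$

Let $c_3$ be the third cumulant of $\zeta_1$. By (3), for $q$ below a small constant $q_0$,

$$
\varphi^k=\varphi_0^k\big(1-ikc_3q^3/6\big)+O\big((kq^4+k^2q^6)e^{-ckq^2}\big).
$$

The remainder contributes $O(k^{-1/2})$ to (F1). The cubic term can be integrated over all $q>0$ with an exponentially small error. It gives a bounded multiple of

$$
k\int_0^\infty q\,e^{-k\sigma^2q^2/2}\sin(kvq)\,dq=\sqrt{\frac\pi2}\,\frac{v\sqrt k}{\sigma^3}\,e^{-kv^2/2\sigma^2}.
$$

For $q>q_0$, the contribution of $\varphi_0^k$ is exponentially small. To treat $\varphi^k$, set

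$$
\omega(q)=(1-|\varphi(q)|^2)^{1/2}=\|1-e^{iq(\zeta_1-\zeta_2)}\|_2/\sqrt2.
$$

Then $\omega(q-q')\le\omega(q)+\omega(q')$, and $\omega(q)\ge c|q|$ for $|q|\le q_0$. On any closed interval of length $q_0$, let $q'$ minimize $\omega$. There $2\omega(q)\ge c|q-q'|$, so $|\varphi(q)|^k\le e^{-ck(q-q')^2}$. Summing over such intervals against $q^{-2}$ gives $O(k^{-1/2})$.

The difference (F1) is therefore $O\big(k^{-1/2}+|v|\sqrt k\,e^{-kv^2/2\sigma^2}\big)$. After division by $k$, its sum over $k\ge1$ is bounded uniformly in $v$.

The function $\langle B_s^-\rangle/s$ is decreasing, and its integral over $(0,1)$ is bounded. We can thus replace the sum by an integral:

$$
\langle D_t\rangle=\int_0^t\Big[\frac{\sigma\,e^{-v^2s/2\sigma^2}}{\sqrt{2\pi s}}-\frac v2\operatorname{erfc}\Big(v\sqrt{\tfrac s{2\sigma^2}}\Big)\Big]ds+O(1).
$$

Since $\mathcal S(0)=0$ and $\mathcal S'(\eta)=2e^{-\eta^2}/\sqrt\pi-2\eta\operatorname{erfc}\eta$, the integral equals the scaling form in Eq. (1). Together with (E1), this proves Eq. (12). ∎
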